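# Recurrent Neural Network Forecasts: A Cubic Minimax Rate and a Quartic Computational Barrier

Claude

*Autonomous unpublished manuscript*

## 1 RNN forecasts: estimation error and evaluation cost

This section poses a question about the triangular RNNs of Chen et al. (2026), states the answer, and relates it to earlier work.

A triangular recurrent layer of width $n$ has about $n^2/2$ weights. Yet, up to logarithms, the entropy bound in their Lemma 5 grows like $n^3$, and the stochastic error in their Lemmas 8–11 like $n^4/T$. The last factor of $n$ enters when the sample is split into interlaced subsequences, and it looks like an artifact of the proof. Which power of the width is the right one?

Both powers turn out to be sharp, for different classes of forecasters. The minimax error is $n^3/T$, up to a logarithm. But if one-way functions exist, forecasting rules that can be *evaluated* in polynomial time cannot improve on $n^4/T^{1+o(1)}$, however long they are trained. This covers fitted RNNs, and it holds already for 2-dependent data.

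**Networks.** We observe $(Y_t,X_t)\in[-1,1]\times[0,1]^k$ for $1\le t\le T$. The response is published with delay $h$, so the input at date $t$ is $I_t=(Y_{t-h},X_{t-1})$. Ordinary one-step forecasting is the case $h=1$. The class $\mathcal F$ consists of the networks

$$H_t=\sigma\big(\rho(I_t)+WH_{t-1}\big),\qquad f_t=\varphi(H_t)\ \text{ clipped to }[-1,1],\tag{1}$$

started from zero in the remote past. Here $\sigma$ is the ReLU, and $\rho,\varphi$ are ReLU networks with $d$ hidden layers of width $w$. The matrix $W\in\mathbb R^{n\times n}$ is upper triangular with $|W_{ii}|\le1-\epsilon$. All parameters are at most $T^b$ in absolute value, and their number is of order[^1]

$$D:=dw^2+n^2.$$

We fix $k\ge4$, $\epsilon\in(0,1)$ and $b\ge2$. Throughout, $T$ is sufficiently large and, for an absolute constant $C_0$,

$$C_0\le n\le\sqrt T,\qquad C_0\le w\le T,\qquad 2\le d\le n,\qquad 1\le h\le n.\tag{2}$$

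[^1]: Our $n$ is $w_h$ in Chen et al. (2026), and we absorb their recurrent bias into $\rho$. For $d\asymp\log T$, their quantities satisfy $\Lambda_T\asymp nD\log^3T$ and $\Delta_T^2\asymp n^2D\,T^{-1}\log^6T$.

**Risk.** Let $\mu_t=\mathbb E(Y_t\mid I_t,I_{t-1},\dots)$. Fix $\kappa>0$, and let $\mathcal P$ be the set of stationary laws whose $\beta$-mixing coefficients satisfy $\beta(j)\le e^{-\kappa(j-2)}$. Let $\mathcal P_0\subset\mathcal P$ consist of the laws with $\mu_t=f_t$ for some $f\in\mathcal F$.

A *rule* $g$ maps the last $T$ inputs to a forecast $g_t\in[-1,1]$. An *estimator* maps the sample, and possibly some independent randomness, to a rule. The risk of a rule or a network is $R(g)=\mathbb E(g_0-\mu_0)^2$, computed on an independent copy of the process.

A rule has *size* $s$ if a Boolean circuit with at most $s$ gates computes its sign and binary digits from those of its inputs. Gates have fan-in at most two, and input gates are counted. Define

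$$\mathcal R_h:=\inf_{\hat g}\sup_{\mathcal P_0}\mathbb E R(\hat g).$$

Let $\mathcal R(s)$ be the same quantity for $h=1$ and estimators that return rules of size $s$. Neither definition limits the cost of training.

**Theorem 1.** *(i) There is an estimator whose rule reads only the last $O(n\log T)$ inputs and which satisfies, for every law in $\mathcal P$,*

$$\mathbb ER(\hat g)\le\inf_{f\in\mathcal F}R(f)+C\,\frac{hnD\log T}{T}.$$

*(ii) $\mathcal R_h\ge c\min\{1,\ hnD/T\}$.*

For one-step forecasts, the estimation error $n^2D/T$ therefore improves to $nD/T$ and no further. At delay $h=n$, the rate $n^2D/T$ is minimax. The rule in part (i) reweights exponentially many networks whenever it makes a forecast. The next result gives what a smaller ensemble achieves.

**Theorem 2.** *There is a constant $a_0$ such that, for all $s\ge T^{a_0}$,*

$$\mathcal R(s)\le C\,\frac{nD\log T}{T}\Big(1+\frac{n\log T}{\log s}\Big).$$

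For the converse, let $F(K,j)\in\{0,1\}$ be defined for $K\in\{0,1\}^m$ and $0\le j<2^m$, and be computable in time polynomial in $m$. For $s<2^m$, call $F$ *$s$-unpredictable* at length $m$ if the following holds for uniform $K$ and every $1\le j\le s$: no circuit of size $s$ predicts $F(K,j)$ from $F(K,1),\dots,F(K,j-1)$ with probability above $2/3$.

**Assumption 1.** *There is an $F$ that, for every $a$, is $m^a$-unpredictable for all large $m$.*

**Assumption 2.** *There are $F$ and $\gamma\in(0,1)$ such that $F$ is $2^{\gamma m}$-unpredictable for all large $m$.*

Assumption 1 holds if there are one-way functions secure against polynomial-size circuits, because these yield pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). Assumption 2 holds if there are exponentially secure pseudorandom functions.

**Theorem 3.** *(i) Under Assumption 1, for all fixed $a\ge1$ and $\eta\in(0,1)$,*

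$$\mathcal R(T^a)\ge c\min\{1,\ n^2D/T^{1+\eta}\}.$$

*(ii) Under Assumption 2, there is $\gamma'\in(0,1)$ such that, for $T\le s\le\exp(n^{\gamma'})$,*

$$\mathcal R(s)\ge c\min\Big\{1,\ \frac{n^2D}{T\log s}\Big\}.$$

*(iii) If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then $\mathcal R(T^a)\le CnD\,T^{-1}\log T$ for some fixed $a$.*

In their common range, part (ii) and Theorem 2 match within a factor $\log^2T$. The best attainable error thus falls like the reciprocal of the logarithm of the evaluation cost. Part (iii) shows that an unconditional proof of (i) would separate NP from P/poly.

**Corollary 1.** *Let $h=1$. Least squares over a discretization of $\mathcal F$ has expected risk at most $Cn^2D\,T^{-1}\log^2T$ on $\mathcal P_0$. Under Assumption 1, every estimator that returns a network (1), of any dimensions allowed by (2), has worst-case expected risk at least $c\min\{1,n^2D/T^{1+\eta}\}$ on $\mathcal P_0$.*

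For example, take $d$ fixed and $w=n\asymp T^\alpha$ with $1/4<\alpha<1/3$. The minimax risk then vanishes at a polynomial rate. Under Assumption 1, no fitted network and no rule of polynomial size is uniformly consistent. This includes polynomial-time algorithms that refit on the last $T$ observations.

**Earlier work.** Ziemann and Tu (2022) and Ziemann et al. (2024) show that least squares avoids the loss from blocking, after a burn-in, under moment-equivalence conditions on the class. Nagaraj et al. (2020) prove lower bounds proportional to the mixing time. Our lower bounds have constant mixing time, and the loss is set by the memory of the network.

Cryptographic gaps in sample size go back to Decatur et al. (1999) and Servedio (2000). Sharan et al. (2018) and Han et al. (2024) give computational lower bounds for sequence prediction. These results restrict the running time of the learner, whereas Theorem 3 allows unlimited training. The gap here is due to serial dependence: with $T$ independent input windows, least squares attains the entropy rate and returns a single network.

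Our upper bounds use exponential weights (Vovk, 1990), averaging over time (Yang and Barron, 1999; Han et al., 2024), and interleaving for delayed feedback (Weinberger and Ordentlich, 2002). Lemma 5 is in the spirit of Chatterjee and Diaconis (2018). Storing many bits in each weight is the technique of Bartlett et al. (1998, 2019).

**Scope.** Our upper bounds assume $\beta$-mixing and a scalar response, while Chen et al. (2026) allow $\alpha$-mixing and vector responses. Our lower bounds concern estimation over the network class, not a fixed smooth ARMA model. They use weights and covariates with order $n$ digits. We do not close the logarithmic gaps.

## 2 Supporting Lemmas and Their Proofs

Constants $c,C>0$ may change from line to line. They depend only on $k,\epsilon,b,\kappa$ and, in Theorem 3 and Corollary 1, on the quantities fixed there. We write $\oplus$ for addition modulo two. A finite binary string $x$ is encoded as

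$$\langle x\rangle:=\sum_i2x_i3^{-i}\in[0,1].$$

Lemmas 1–3 are known.

**Lemma 1** (Yu, 1994). *Take $N$ blocks of a stationary process, separated by at least $\ell$ dates. Their joint law is within total variation distance $N\beta(\ell)$ of the product of their marginal laws.*

**Lemma 2** (Cesa-Bianchi and Lugosi, 2006, Section 3.3). *Let $\pi$ be a distribution on finitely many experts $g$, and let $g_t,Y_t\in[-1,1]$. Let $\hat Y_t$ be the average of $g_t$ under weights proportional to $\pi(g)\exp\{-\frac1{16}\sum_{u<t}(Y_u-g_u)^2\}$. Then*

$$\sum_t(Y_t-\hat Y_t)^2\le-16\log\sum_g\pi(g)\exp\Big\{-\frac1{16}\sum_t(Y_t-g_t)^2\Big\}.$$

**Lemma 3** (Stockmeyer, 1985). *Let $\phi(x,y)$ be a nonnegative integer computable in polynomial time, where $y$ ranges over strings of length polynomial in $|x|$. Then $\sum_y\phi(x,y)$ can be approximated within a factor $1+1/|x|$ in polynomial time with a $\Sigma_2^p$ oracle. In particular, circuits of polynomial size do so if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

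Lemmas 1 and 2 will turn a sequential forecaster into a fixed rule with a short window. Lemma 3 is needed only for Theorem 3(iii). We now turn to the networks. The next lemma sharpens Lemmas 4, 5 and 7 of Chen et al. (2026) by means of a weighted norm.

**Lemma 4.** *The output $f_t$ in (1) is well defined. There are an integer $\ell\asymp n\log T$, with $\ell\ge n$ and $e^{-\kappa(\ell-2)}\le T^{-2}$, and a finite family $\mathcal G$ of rules reading the last $\ell$ inputs, such that:*

*(i) $\log|\mathcal G|\le CnD\log T$;*

*(ii) every $f\in\mathcal F$ is uniformly within $1/T$ of some $g\in\mathcal G$;*

*(iii) $\mathcal G$ is indexed by parameter strings of polynomial length, and $g_t$ is computable from the string and the inputs in time polynomial in $T$.*

*Proof.* Put $\lambda=2nT^b/\epsilon$ and $\|x\|_*=\max_i\lambda^i|x_i|$. Then $\|x\|_\infty\le\|x\|_*\le T^{Cn}\|x\|_\infty$. Triangularity gives

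$$\lambda^i|(Wx)_i|\le\Big(1-\epsilon+T^b\sum_{j>i}\lambda^{i-j}\Big)\|x\|_*\le(1-\epsilon/2)\|x\|_*.$$

Since $\sigma$ is nonexpansive in this norm, each update is a contraction. Induction over the layers gives $\|\rho(I_t)\|_\infty\le T^{Cd}\le T^{Cn}$. Hence all states started from zero are bounded by $T^{Cn}$, and they converge as the starting date recedes.

On these bounded sets, the same induction shows that $\rho$ and $\varphi$ are $T^{Cn}$-Lipschitz in their arguments and parameters. If two networks have parameters and inputs within $\delta$ of each other, then

$$\|H_t-\bar H_t\|_*\le(1-\epsilon/2)\|H_{t-1}-\bar H_{t-1}\|_*+T^{Cn}\delta.$$

If the second is started from $\bar H_{t-\ell}=0$, their outputs differ by at most $T^{Cn}\{(1-\epsilon/2)^\ell+\delta\}$. This is at most $1/T$ when $\ell=\lceil C'n\log T\rceil$ and $\delta=2^{-\ell}$, for $C'$ large.

Let $\mathcal G$ consist of these truncated networks, with parameters and inputs rounded toward zero to multiples of $\delta$. Rounding preserves the constraints. There are $O(D)$ parameters with $O(\ell)$ digits each, which proves (i) and (ii). In exact arithmetic each layer adds $O(\ell)$ digits, which proves (iii). □

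The following lemma bounds the cost of replacing a mixture by a random sample of its components.

**Lemma 5.** *Let $\pi$ be a distribution on a finite set, and let $\ell\ge2$. Let $\omega(g)$ be positive random variables with $|\log\omega(g)|\le\ell/4$ and $\mathbb E\omega(g)^2\le1$. Draw $g^1,\dots,g^J$ independently from $\pi$ and independently of $\omega$, where $\log J\ge8$. Put $M=\sum_g\pi(g)\omega(g)$ and $\hat M=J^{-1}\sum_j\omega(g^j)$. Then*

$$\mathbb E(-\log\hat M)\le\Big(1+\frac{4\ell}{\log J}\Big)\mathbb E(-\log M)+\ell J^{-1/4}.$$

*Proof.* The function $\psi(z)=z-1-\log z$ is nonnegative, and $\psi(z)\ge\frac18\log J$ for $z\le J^{-1/4}$. Since $\mathbb EM\le1$, we have $\mathbb E\psi(M)\le\mathbb E(-\log M)$. Markov's inequality gives

$$\mathrm P(M<J^{-1/4})\le8\,\mathbb E(-\log M)/\log J.\tag{3}$$

Next,

$$\log(M/\hat M)\le\min\big\{\ell/2,\ \ell\,|\hat M-M|/M\big\}.$$

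The first bound follows from the range of $\omega$. It implies the second when $\hat M<M/2$. Otherwise $\log(M/\hat M)\le(M-\hat M)/\hat M\le2|\hat M-M|/M$.

Conditioning on $\omega$ gives $\mathbb E(\hat M-M)^2\le1/J$. Using the first bound on the event in (3) and the second on its complement, we obtain

$$\mathbb E\log(M/\hat M)\le\frac\ell2\,\mathrm P(M<J^{-1/4})+\ell J^{1/4}J^{-1/2}.$$

Combining this with (3) proves the claim. □

The lower bounds all come from one family of processes. A rare covariate value selects a key stored in the weights, and that key governs the next $r$ signals. A one-time pad, made from digits of the covariates, removes the resulting dependence from the mixing coefficients.

Let $c_0$ be a small absolute constant, take $C_0\ge1/c_0$, and put $q=\lfloor c_0n\rfloor$. If $dw^2\ge n^2$, put $p_2=\lfloor c_0w\rfloor$ and $p_1=p_2\lfloor d/2\rfloor$. Otherwise put $p_1=p_2=q$. In both cases $p_1p_2\asymp D$.

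**Definition 1** (Keyed Process). *Fix integers $1\le m,r\le q$, a function $F:\{0,1\}^m\times\{0,\dots,r\}\to\{0,1\}$, and a lag $\tau\ge1$. Put $\nu=\tau+r$. Let $\mathcal V$ be a set of*

$$V=\min\{p_1p_2\lfloor q/m\rfloor,\ \lfloor T/r\rfloor\}$$

*labels $(a_1,a_2,z)$ with integer entries, where $1\le a_i\le p_i$ and $z\in[0,q-m]$ is a multiple of $m$. Each $v\in\mathcal V$ has a key $K_v\in\{0,1\}^m$. Take three independent i.i.d. sequences:*

- *$L_t$ equals each $v\in\mathcal V$ with probability $1/(8T)$, and otherwise equals the blank label $(0,0,0)$;*
- *$U_t=(U_{t,1},\dots,U_{t,\nu})$ is uniform on $\{0,1\}^\nu$;*
- *$\varepsilon_t$ has any prescribed centered law on $[-1/2,1/2]$.*

*For $L_t=(a_1,a_2,z)$, set $X_t=(a_1/p_1,\,a_2/p_2,\,z/q,\,\langle U_t\rangle,0,\dots,0)$. Let $j\in\{1,\dots,r\}$ be the least index for which $v=L_{t-\tau-j}$ is not blank, and put $B_t=F(K_v,j)$. If there is no such index, put $B_t=F(0^m,0)$. Finally,*

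$$Y_t=\mu_t+\varepsilon_t,\qquad\mu_t=\tfrac12-\big(B_t\oplus U_{t-2,1}\oplus U_{t-4,2}\oplus\cdots\oplus U_{t-2\nu,\nu}\big).\tag{4}$$

The variable $\mu_t$ in (4) is a function of past covariates. It is therefore the conditional mean for every delay $h$.

**Lemma 6.** *For every choice of keys, the keyed process is stationary and $\beta(j)=0$ for $j\ge3$.*

*Proof.* Stationarity is immediate. For $3\le t\le2\nu+2$, expression (4) contains exactly one bit of $(U_1,U_2)$, and different dates use different bits. Condition on all the underlying variables other than $U_1,U_2$. The vector $\boldsymbol\mu=(\mu_3,\dots,\mu_{2\nu+2})$ is then uniform on $\{\pm\frac12\}^{2\nu}$, so it is independent of those variables.

It follows that $\boldsymbol\mu$, $(X_t,\varepsilon_t)_{t\ge3}$ and $(X_t,\varepsilon_t)_{t\le0}$ are mutually independent. For $t\ge2\nu+3$, $\mu_t$ depends only on $(X_u)_{u\ge3}$. Hence $(Y_t,X_t)_{t\ge3}$ is a function of the first two of these objects, while $(Y_t,X_t)_{t\le0}$ is a function of the third. □

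**Lemma 7.** *Suppose that $F$, with $j$ written in binary, has a circuit of size $S$, where $m\le S\le\sqrt q$. Then there is a lag $\tau$, not depending on the keys and satisfying $2\nu\le n$, for which every keyed process lies in $\mathcal P_0$.*

*Proof.* By Lemma 6, it suffices to realize (4) in $\mathcal F$. We use recurrent neurons whose connection graph is acyclic, so that $W$ is strictly upper triangular after reordering.

A layered feedforward network can be placed among these neurons by putting its weights in $W$. It then advances one layer per date and processes successive inputs without interference. Copying a nonnegative value through a layer takes one neuron. Affine maps are absorbed into the next layer.

The maps

$$\mathrm{head}(y)=\sigma(3y-1)-\sigma(3y-2),\qquad\mathrm{tail}(y)=3\sigma(y)-2\,\mathrm{head}(y)$$

send $\langle x\rangle$ to $x_1$ and to $\langle x_2x_3\cdots\rangle$, using one layer of three neurons. For bits, we have $x\wedge y=\sigma(x+y-1)$, $\neg x=1-x$ and $x\oplus y=\sigma(x-y)+\sigma(y-x)$.

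*Step 1: Table lookup.* Let $\theta_{a_1a_2}$ encode a string of length $q$ that has the key of $(a_1,a_2,z)$ in positions $z+1,\dots,z+m$, and zeros in unused positions. For integers $a$ and $i$,

$$\mathbb I(a=i)=\sigma(a-i+1)-2\sigma(a-i)+\sigma(a-i-1).$$

For a set $\mathcal I$ of $p_2$ rows, two layers of width at most $6p_2$ therefore compute

$$\sum_{j=1}^{p_2}\sigma\Big(\sum_{i\in\mathcal I}\theta_{ij}\,\mathbb I(a_1=i)+\mathbb I(a_2=j)-1\Big).$$

This equals $\theta_{a_1a_2}$ if $a_1\in\mathcal I$, and zero otherwise.

If $dw^2\ge n^2$, place $\lfloor d/2\rfloor$ such pairs of layers in $\rho$, one for each group of $p_2$ rows. Carry along the four covariates and a running sum. The width is at most $6p_2+5\le w$. If $dw^2<n^2$, let $\rho$ copy the covariates and place the single pair among the recurrent neurons.

In either case we obtain $y=\theta_{a_1a_2}$, with $y=0$ for the blank label. We also compute and carry $z$ and the flag $e=\sigma(a_1)-\sigma(a_1-1)$, which indicates a nonblank label.

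*Step 2: Selecting the key.* With $\zeta=\sigma(z)-\sigma(z-1)$, apply $q$ times the map

$$(y,z)\mapsto\big(\sigma(\mathrm{tail}(y)+\zeta-1)+\sigma(y-\zeta),\ z-\zeta\big).$$

It removes one digit and lowers $z$ by one when $z\ge1$, and does nothing when $z=0$. This takes $O(q)$ neurons. Write $y_t,e_t$ for the values produced from $L_t$. For a nonblank label, the first $m$ digits encoded by $y_t$ are its key.

*Step 3: Holding the key.* Use $2r$ neurons which, up to a common fixed lag, hold

$$y_t^{(1)}=y_t,\quad y_t^{(j+1)}=\sigma\big(y_{t-1}^{(j)}-e_t\big),\qquad e_t^{(1)}=e_t,\quad e_t^{(j+1)}=\sigma\big(e_{t-1}^{(j)}-e_t\big),\qquad 1\le j<r.$$

A nonblank label erases all older entries. Thus $e_t^{(j)}=1$ exactly when the latest nonblank label occurred at date $t-j+1$, and in that case $\sum_iy_t^{(i)}=y_{t-j+1}$. Each binary digit of this $j$ is a sum of some of the $e_t^{(i)}$. All these sums vanish if the last $r$ labels are blank.

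*Step 4: Evaluating $F$.* Extract the first $m$ digits from $\sum_iy_t^{(i)}$, carrying along those digits of $j$ that the circuit reads. Then evaluate the circuit one gate at a time, copying all earlier values. This takes $O(S^2)=O(q)$ neurons. As a result, $B_t$ is an affine function of $H_t$ for some $\tau=O(q)$ that does not depend on the keys.

*Step 5: The pad.* Apply head and tail $\nu$ times to the fourth covariate, so that $U_{t-i,i}$ is an affine function of $H_t$. With two further neurons for each $i\le\nu$, compute

$$A_{i,t}=A_{i+1,t-1}\oplus U_{t-i-1,i},\qquad A_{\nu+1,t}=0.$$

Then $A_{1,t}=\bigoplus_iU_{t-2i,i}$, and $\varphi$ returns $\frac12-(B_t\oplus A_{1,t})$.

Both $2\nu$ and the number of recurrent neurons are at most an absolute constant times $q$. They are therefore at most $n$ when $c_0$ is small. Unused neurons receive zero weights. All weights are $O(p_1+q)$, hence at most $T^2$. □

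**Lemma 8.** *Let $F$ satisfy the condition of Lemma 7.*

*(i) If $m=1$, $F(K,j)=K$ and $r\le h$, then $\mathcal R_h\ge c\min\{1,\ rnD/T\}$.*

*(ii) If $s\ge T$ and $F$ is the restriction of a function that is $s^2$-unpredictable at length $m$, then $\mathcal R(s)\ge c\min\{1,\ rnD/(mT)\}$.*

*Proof.* Draw the keys independently and uniformly. By Lemma 7, it suffices to bound the average risk of an arbitrary estimator from below. Primes denote the test copy, which has the same keys as the training sample.

*Step 1: A label not seen before.* The training sample, the last $T$ test inputs and $\mu_0'$ together involve labels at no more than $2T+h+2\nu\le3T$ dates. For $v\in\mathcal V$ and $1\le j\le r$, let $\mathcal E_{v,j}$ be the event that

- $L'_{-\tau-j}=v$;
- $L'_{-\tau-i}$ is blank for $1\le i<j$;
- $v$ occurs at none of the other dates involved.

These events are disjoint, because $(v,j)$ identifies the last nonblank test label before date $-\tau$. By independence, a union bound and $rV\le T$,

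$$\mathrm P(\mathcal E_{v,j})\ge\frac1{8T}\Big(1-\frac{3T}{8T}-\frac{rV}{8T}\Big)\ge\frac1{16T}.$$

*Step 2: Reduction to predicting a bit.* On $\mathcal E_{v,j}$, condition on all covariates, all errors, the estimator's randomness and all keys except $K_v$. The key $K_v$ remains uniform. The training sample does not depend on it, so the fitted rule is now fixed.

The sign of $\mu_0'$ encodes $F(K_v,j)$, up to a known flip. Among the earlier test responses involved, only $Y'_{i-j}$ with $1\le i<j$ can depend on $K_v$. Each of them is a known function of the single bit $F(K_v,i)$.

In case (i), none of these responses has been published, since $i-j>-h$. The sign of the forecast is then wrong with probability $1/2$.

In case (ii), each input gate of the rule is a constant, one of the bits $F(K_v,i)$ with $i<j$, or its negation. The sign of the forecast therefore gives a predictor of $F(K_v,j)$ of size $O(s)\le s^2$. It is wrong with probability at least $1/3$.

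*Step 3.* A wrong sign costs at least $1/4$ in squared error. Summing over the $Vr$ events shows that the average risk is at least $Vr/(192T)$. Finally, $Vr\ge c\min\{T,\ rnD/m\}$ by the definition of $V$. □

## 3 Proofs of the Theorems

All upper bounds use the following blocks. Take $\ell$ and $\mathcal G$ from Lemma 4, and put $N=\lfloor T/(4\ell)\rfloor$, so that $N\ell\ge T/8$. Block $i\le N$ consists of the dates $(4i-3)\ell+1,\dots,4i\ell$. Its last $\ell$ dates are called *scoring dates*. Since $h\le\ell$, the value $g_t$ at a scoring date depends only on its own block, for every $g\in\mathcal G$.

Our estimators use only these blocks, and $R\le4$. By Lemma 1, at a cost of $4/T$ in expected risk, we may assume that the blocks come from independent copies of the process.

*Proof of Theorem 1.* (i) Divide the scoring dates into residue classes modulo $h$. Within each class, run the forecaster of Lemma 2 with the uniform distribution on $\mathcal G$. Adding the $h$ bounds gives, for every $g\in\mathcal G$,

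$$\sum_t(Y_t-\hat Y_t)^2\le\sum_t(Y_t-g_t)^2+16h\log|\mathcal G|,\tag{5}$$

where the sums run over scoring dates.

Within the block of $t$, the forecast $\hat Y_t$ uses losses only at scoring dates $u\le t-h$. The response $Y_u$ at such a date is part of $I_{u+h}$. Hence

$$\hat Y_t=\Psi_t(I_t,\dots,I_{t-2\ell+1}),$$

where the rule $\Psi_t$ is determined by the earlier blocks, and the coordinates it reads lie in the current block. Independence and stationarity give

$$\mathbb ER(\Psi_t)=\mathbb E(Y_t-\hat Y_t)^2-\mathbb E(Y_t-\mu_t)^2.\tag{6}$$

Define $\hat g=(N\ell)^{-1}\sum_t\Psi_t$. By convexity, (5) and (6),

$$\mathbb ER(\hat g)\le\min_{g\in\mathcal G}R(g)+\frac{16h\log|\mathcal G|}{N\ell}.$$

Lemma 4 bounds $\log|\mathcal G|$ and gives $\min_{\mathcal G}R\le\inf_{\mathcal F}R+4/T$.

(ii) Apply Lemma 8(i) with $S=1$ and $r=\min\{h,q\}$. Since $h\le n$, we have $r\ge ch$. □

*Proof of Theorem 2.* Here $h=1$. By Lemma 4, some $g^*\in\mathcal G$ has $R(g^*)\le T^{-2}$.

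*Step 1: Block weights.* With sums over the scoring dates of block $i$, define

$$\xi_i(g)=\sum_t\big\{(Y_t-g_t)^2-(Y_t-\mu_t)^2\big\},\qquad\omega_i(g)=e^{-\xi_i(g)/16}.$$

Clearly $|\log\omega_i(g)|\le\ell/4$. The function $x\mapsto e^{-(Y_t-x)^2/8}$ is concave on $[-1,1]$. Its tangent at $\mu_t$ gives

$$\exp\Big\{-\frac{(Y_t-g_t)^2-(Y_t-\mu_t)^2}{8}\Big\}\le1+\frac{(Y_t-\mu_t)(g_t-\mu_t)}4.$$

The right side has conditional mean one given the past. Iterating over $t$ yields $\mathbb E\omega_i(g)^2\le1$.

Let $\pi_i(g)\propto\prod_{i'<i}\omega_{i'}(g)$. This distribution is computable from the data, because the terms in $\mu_t$ cancel. Put $M_i=\sum_g\pi_i(g)\omega_i(g)$. The product of the $M_i$ telescopes to $|\mathcal G|^{-1}\sum_g\prod_i\omega_i(g)$. Keeping only $g^*$ gives

$$\sum_i\mathbb E(-\log M_i)\le\log|\mathcal G|+N\ell R(g^*)/16\le\log|\mathcal G|+1.\tag{7}$$

*Step 2: The ensemble.* Let $J=\lfloor s^{1/4}\rfloor$, so that $J\ge T^4$ when $a_0\ge16$. For each $i$, draw $J$ members independently from $\pi_i$. Run the forecaster of Lemma 2 on the scoring dates of block $i$, starting from their empirical distribution.

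Define $\Psi_t$ and $\hat g$ from these forecasts as before. Identity (6) still holds, because the draws for block $i$ are independent of that block. Let $\hat M_i$ be the average of $\omega_i$ over the draws. By Lemma 2, the excess loss on block $i$ is at most $-16\log\hat M_i$.

Apply Lemma 5 conditionally on the earlier blocks, and then use (7):

$$\mathbb ER(\hat g)\le\frac{16}{N\ell}\sum_i\mathbb E(-\log\hat M_i)\le\frac{16(\log|\mathcal G|+1)}{N\ell}\Big(1+\frac{4\ell}{\log J}\Big)+16J^{-1/4}.$$

This is of the required order.

*Step 3: Size.* The rule evaluates $NJ$ fixed members of $\mathcal G$ at no more than $\ell$ dates and forms weighted averages. The unnormalized weights lie in $[e^{-\ell/4},1]$, so arithmetic with $O(\ell+\log J)$ digits gives accuracy $1/T$. This changes the risk by at most $4/T$. By Lemma 4(iii), the circuit has at most $J^2T^C$ gates, which is at most $s$ when $a_0$ is large. □

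*Proof of Theorem 3.* For (i) and (ii), choose an integer $A\ge1$ such that $F$ has circuits of size $S=m^A$ for all large $m$. Take $r=q$.

(i) If $n\le T^\eta$, the claim follows from Theorem 1(ii), because $\mathcal R(T^a)\ge\mathcal R_1$. Otherwise take $m=\lceil T^{\eta/(4A)}\rceil$. For large $T$, we have $S^2\le q$ and $m\le T^\eta$, and $F$ is $T^{2a}$-unpredictable at length $m$. Lemma 8(ii) gives the bound.

(ii) Take $\gamma'=1/(4A)$ and $m=\lceil2\gamma^{-1}\log_2s\rceil$. Then $F$ is $s^2$-unpredictable at length $m$. The range of $s$ forces $n\ge\log^{4A}T$, so $S^2\le C\sqrt n\le q$ for large $T$. Lemma 8(ii) applies again.

(iii) Consider the estimator of Theorem 1 with $h=1$. It averages at most $T$ rules $\Psi_t$, and

$$\Psi_t+2=\frac{\sum_g(g_t+2)\,e^{-Q_t(g)/16}}{\sum_ge^{-Q_t(g)/16}},$$

where $Q_t(g)\in[0,4T]$ is the loss accumulated on the earlier training blocks and the current window.

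Each summand lies in $[e^{-T},3]$. By Lemma 4(iii), it can be computed to relative accuracy $1/T$ in polynomial time, from the parameter string and polynomially many digits of the data. After multiplication by a common power of two and rounding, both sums have the form in Lemma 3, with $x$ padded to length at least $T$.

Circuits of polynomial size therefore approximate both sums within a factor $1+O(1/T)$. Fixing the digits of the training sample in these circuits gives a rule of polynomial size within $O(1/T)$ of $\hat g$. □

*Proof of Corollary 1.* Let $\hat g$ minimize the sum of squared errors over $\mathcal G$ at the scoring dates, and put $\bar\xi_i=\xi_i/\ell$. Then $|\bar\xi_i(g)|\le4$ and $\mathbb E\bar\xi_i(g)=R(g)$. Jensen's inequality gives $\mathbb E\bar\xi_i(g)^2\le16R(g)$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\mathbb Ee^{-\bar\xi_i(g)/32}\le e^{-R(g)/64}$. Multiplying over the independent blocks, summing over $g$ and applying Jensen's inequality, we obtain

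$$\mathbb E\max_{g\in\mathcal G}\Big\{\frac{R(g)}2-\frac1N\sum_i\bar\xi_i(g)\Big\}\le\frac{32\log|\mathcal G|}N.$$

As $\sum_i\bar\xi_i(\hat g)\le\sum_i\bar\xi_i(g^*)$, we conclude that $\mathbb ER(\hat g)\le2R(g^*)+64\log|\mathcal G|/N$. This is the upper bound.

For the lower bound, apply Lemma 4 with the dimensions of the returned network $\hat f$. It gives a rule $\hat g$ of size $T^a$, with $a$ fixed, that is within $1/T$ of $\hat f$. Then $R(\hat g)\le2R(\hat f)+2T^{-2}$, and Theorem 3(i) completes the proof. □
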